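# The Exact Price of Informational Asymmetry in Cooperative Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learners who cooperate on a stream of $T$ decisions while each holds a private set of $N$ arms, such as classifiers or routing rules. A centralized learner can compete with the best combination of one arm per learner. We determine exactly how much reward can be guaranteed when the arm sets are too large to exchange. The answer is a finite-dimensional formula $V(P)$ in the joint law $P$ of the arms' outputs and the rewards. One algorithm, using bandit feedback and $O(\log^2T)$ bits per slot, attains $V$ for all combinations at once. For every $P$, no algorithm that exchanges $o(N)$ bits can guarantee more. In binary classification, the least error that can be guaranteed is exactly half the optimal hinge loss of an additive model. Asymmetry also changes the time order of the regret. For arm sets whose growth function has degree $d\ge3$, the minimax regret against the centralized benchmark is $\tilde\Theta(T^{1-1/d})$, whereas a centralized learner achieves $\tilde O(\sqrt T)$.

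## I. Introduction

This paper concerns several learners who cooperate on a data stream. Each item comes with a context and calls for a decision, and only the reward of the decision taken is observed. Each learner owns processing functions, called *arms*, that the others cannot see. Tekin and van der Schaar [1] introduced such problems as *cooperative contextual bandits*. They proved sublinear regret for rewards that are Hölder continuous in the context. They also asked whether informational asymmetry forces a worse time order of regret than in the centralized problem.

In [1] the learners agree on which contexts are similar, so they can share a partition and learn in each cell separately. We drop this assumption, and a way of grouping contexts becomes one more private arm. A *team* consists of one arm from each learner, and its *profile* $P$ records the law of its outputs and the conditional mean rewards. A centralized learner attains the value $U(P)$ of the best team, with regret logarithmic in the number $N$ of arms per learner. Our results for decentralized learners are as follows.

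1. **The attainable reward.** Suppose a public hint is released after which no single member of the team has anything to add. Let $V(P)$ be the value of the least useful such hint. Cooperation can guarantee $V(P)$ (Theorem 1). No protocol with $o(N)$ bits can guarantee more, for any $P$ (Theorem 2). The price of asymmetry is therefore exactly $U(P)-V(P)$ per slot.
2. **The time order.** For arm sets with growth function $O(m^d)$, $d\ge3$, the minimax regret against $U$ is $\tilde\Theta(T^{1-1/d})$ (Theorem 3). The gap asked about in [1] thus exists once the grouping of contexts is private.
3. **Training.** Our algorithm approaches bounded linear minorants of $V$ with regret $\tilde O(T^{2/3})$. This exponent is optimal, because decisions known to be bad must be taken so that a learner can evaluate its arms (Theorem 4).

The following examples are computed in Section V-B.

**Example 1.** Three sensors each own many detectors. One detector per sensor is relevant, these three output independent fair bits, and an event is present when most of them fire. One relevant detector has accuracy $3/4$. Cooperation guarantees accuracy tending to $1$.

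**Example 2.** A requester owns many routing rules, and two providers own many classifiers. For one choice of rule and classifiers, whose outputs are independent fair bits, the selected provider is always right. Again one classifier has accuracy $3/4$, and a centralized learner approaches $1$. Here no protocol with $o(N)$ bits can guarantee more than $3/4+o(1)$.

Section II reviews earlier work and Section III defines the model. Section IV gives the algorithm and Section V the matching lower bound. Section VI determines the time order. Section VII discusses training and the cases where asymmetry is free, and Section VIII concludes.

## II. Related Work

Learners that improve only when called appear in [1], in corralling [2], and in multi-stage systems [3]. In these works the benchmark uses one learner throughout, or one in each cell of a common partition. It does not combine several private arms on the same context.

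The closest work is by Collina et al. [4], who build on agreement protocols [5], [6]. Two parties with different features exchange predictions and then see the label. They compete with a joint class whenever a weak learning condition holds. The condition is shown in [4] to be necessary for their argument through swap regret, which leaves open what other protocols can do. Later work studies efficient protocol design [7] and the exchange of actions or probabilities [8]. We give the attainable value for every profile, under bandit feedback, with a converse against all protocols.

Our blind profiles are vector versions of the priors that witness non-separability of a security in DeMarzo and Skiadas [9] and Ostrovsky [10]. Lemma 2 is a quantitative relative of the dual characterization in [10]. Feigenbaum et al. [11] showed that a particular market computes exactly the threshold functions. These works analyze given market mechanisms. We show that in our learning problem the obstruction they found binds every protocol with $o(N)$ bits.

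| Work | Combines private arms on one context | Feedback | Guarantee |
|---|---|---|---|
| [1]–[3] | no | bandit | sublinear regret |
| [4] | yes | full | sublinear regret under weak learning |
| This paper | yes | bandit | exact value of every profile |

*Table I. Comparison with related work.*

We borrow several tools. The algorithm combines multicalibration [12], [13], forecast hedging [14], and the cutting-plane method of [15]. The converse uses the direct-sum method for set disjointness [16]. A dichotomy governed by matching marginals is known for sketching constraint satisfaction problems [17], and $L_1$ duality governs statistical-query agnostic learning [18]. Communication bounds for learning when the *samples* are divided among parties appear in [19], [20]. Section VI uses Dudley's packing argument and chaining [21], and Section VII adapts the revealing-action construction of partial monitoring [22].

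## III. Problem Formulation

There are $M\ge2$ learners and a set $\mathcal A$ of $K\ge2$ decisions. Contexts lie in a countably infinite set $\mathcal X$. Learner $j$ has a public finite alphabet $\mathcal S_j$ and a private list $\mathcal F_j$ of arms $f:\mathcal X\to\mathcal S_j$. Except in Section VI, $|\mathcal F_j|\le N$. Put $\mathcal S=\prod_j\mathcal S_j$ and $S=|\mathcal S|$.

An *environment* consists of the lists and a law for $(x,r)\in\mathcal X\times[0,1]^{\mathcal A}$. In each slot $t=1,\dots,T$, where $T\ge2$:

1. An independent pair $(x_t,r_t)$ is drawn, and everyone sees $x_t$.
2. The learners interactively broadcast at most $b$ bits in total.
3. A decision $a_t$ is taken, and everyone sees $\rho_t=r_t(a_t)$.

The order of speaking and the decision are determined by the public history and public coins. Each bit may also depend on the speaker's list and private coins. We call this a *$b$-bit algorithm*. Calling a learner and letting it decide, as in [1], takes $\lceil\log_2M\rceil+\lceil\log_2K\rceil$ bits. Computation is unrestricted. We write $z_+=\max(z,0)$, and $\log$ is the natural logarithm.

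### A. Optimal Policy with Complete Information

A *profile* is a pair $P=(\pi,\mu)$, where $\pi$ is a distribution on $\mathcal S$ and $0\le\mu(s,a)\le\pi(s)$. Profiles form a polytope $\mathcal P$. A team $f=(f_1,\dots,f_M)$ has the profile $P_f$ given by
$$\pi(s)=\Pr(f(x)=s),\qquad \mu(s,a)=\mathrm E\big[r(a)\mathbf 1\{f(x)=s\}\big].$$
The best decision rule based on the team's outputs earns
$$U(P)=\sum_s\max_a\mu(s,a).$$
A centralized learner running Exp4 [23] over all teams and rules attains $\max_fU(P_f)$, with regret $O(\sqrt{KT(M\log N+S\log K)})$.

### B. The Cooperative Value

Let $\bar r_P(a)=\sum_s\mu(s,a)$. Then $W(P)=\max_a\bar r_P(a)$ is the reward of the best constant decision.

**Definition 1.** A profile is *blind* if no single output changes any mean reward:
$$\sum_{s:\,s_j=\sigma}\big(\mu(s,a)-\bar r_P(a)\pi(s)\big)=0\qquad\text{for all } j,\ \sigma\in\mathcal S_j,\ a\in\mathcal A .$$
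The *cooperative value* of $P$ is
$$V(P)=\min\Big\{\sum_z\lambda_zW(P_z)\ :\ P=\sum_z\lambda_zP_z,\ \text{every }P_z\text{ blind}\Big\},\tag{1}$$
where the minimum is over finite convex combinations.

The index $z$ is the hint of Section I. A profile whose $\pi$ is a point mass is blind. Taking $z=s$ therefore shows that (1) is feasible and that $V\le U$.

For a function $u(s,r)=\beta(s)+\sum_au_a(s)r(a)$, write
$$u(P)=\sum_s\beta(s)\pi(s)+\sum_{s,a}u_a(s)\mu(s,a),\qquad \|u\|=\max_{s,r}|u(s,r)| .$$
Thus $u(P)$ is the mean of $u$ under $P$, and every affine function on $\mathcal P$ has this form. Note that $|\beta(s)|\le\|u\|$ and $|u_a(s)|\le2\|u\|$.

**Definition 2.** Such a function $u$ is a *certificate* if $u(Q)\le W(Q)$ for all blind $Q$. For $B\ge1$, let $V_B(P)$ be the maximum of $u(P)$ over certificates with $\|u\|\le B$.

**Lemma 1.** *The minimum in (1) is attained, and $V_B\uparrow V$ uniformly on $\mathcal P$ as $B\to\infty$. If $0<\mu(s,a)<\pi(s)$ for all $s,a$, then $V_B(P)=V(P)$ for some finite $B$.*

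*Proof.* The blind profiles form a compact set. Hence the convex hull of $\{(Q,W(Q)):Q\text{ blind}\}$ is compact, and $V$ is its lower boundary. So the minimum is attained, and $V$ is convex and lower semicontinuous. Its affine minorants are exactly the certificates. Fact A in the Appendix gives pointwise convergence, continuity of $V$, and the last claim. Each $V_B$ is Lipschitz, so Dini's theorem makes the convergence uniform. ∎

### C. The Regret of Learning

We use two regrets:
$$R_B(T)=\mathrm E\Big(T\max_fV_B(P_f)-\sum_t\rho_t\Big)_+,\qquad R^*(T)=T\sup_fU(P_f)-\mathrm E\sum_t\rho_t .$$
The positive part in $R_B$ prevents runs that exceed the benchmark from offsetting runs that fall short.

## IV. A Distributed Market Clearing Algorithm

Our algorithm is called *Cooperative Learning by Market Clearing* (CLMC). In each slot there is one security per decision $a$, which pays $r_t(a)$. Each learner manages a population of traders who bet according to its arms. The learners search for prices at which their combined position has almost no expected profit, whatever the rewards are. They then take the decision with the highest price. Only net demands are communicated.

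Let $\mathcal U$ be the set of certificates whose coefficients are multiples of $1/T$ in $[-2T,2T]$. Put
$$L=\log N+S(K+1)\log(4T^2+1)\ \ge\ \log(N|\mathcal U|).$$
For a price vector $v\in[0,1]^K$, let $a^*(v)$ be the first maximizer of $v(a)$. A trader of learner $j$ is a pair $(u,f)\in\mathcal U\times\mathcal F_j$. At prices $v$ it demands $\theta_j^u(v,f(x_t))\in[-1,1]^K$, where the public functions $\theta_j^u$ are constructed in Lemma 2.

> **CLMC**, with parameters $\gamma\in(0,1]$ and $\eta=\sqrt{2L/(\gamma T)}$.
>
> Each learner $j$ starts with the uniform distribution $w_j$ on its traders. In slot $t$:
>
> 1. *Demand.* Learner $j$ defines $G_j(v)=\sum_{u,f}w_j(u,f)\,\theta_j^u(v,f(x_t))$.
> 2. *Clearing.* Set $C=[0,1]^K$ and repeat the following $\lceil3K\log T\rceil$ times. Quote the centroid $v$ of $C$. Each learner broadcasts $G_j(v)$, rounded to multiples of $1/T$. Let $\tilde G(v)$ be the sum. If it is zero, stop. Otherwise replace $C$ by $\{r\in C:\langle\tilde G(v),r-v\rangle\ge0\}$.
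> 3. *Price.* Publicly draw $v_t$ from a distribution on the quotes that minimizes $\max_{r\in[0,1]^K}\mathrm E\langle\tilde G(v),r-v\rangle$.
> 4. *Exploitation*, with probability $1-\gamma$. Take $a_t=a^*(v_t)$.
> 5. *Training*, otherwise. Draw $a_t$ uniformly. Learner $j$ multiplies $w_j(u,f)$ by $e^{\eta g_{j,t}(u,f)}$ and normalizes, where $g_{j,t}(u,f)=\theta_j^u(v_t,f(x_t))_{a_t}\,(\rho_t-v_t(a_t))$.

*Fig. 1. Pseudocode of CLMC.*

### A. Analysis of the Regret of CLMC

The first lemma splits a certificate, which depends on the whole team, into bounded bets that each depend on one member.

**Lemma 2.** *Let $u$ be a certificate and $B_u=\max(1,\|u\|)$. There are vectors $\theta_j^u(v,\sigma)\in[-1,1]^K$ such that, for all $s\in\mathcal S$ and $v,r\in[0,1]^K$,*
$$u(s,r)-r(a^*(v))\le11B_u\sum_j\langle\theta_j^u(v,s_j),\,r-v\rangle .\tag{2}$$

*Proof.* Fix $v$ and write $B=B_u$. Maximize $\mathrm E\,u(s,r)$ over laws on $\mathcal S\times\{0,1\}^K$, subject to $\mathrm E[(r-v)\mathbf 1\{s_j=\sigma\}]=0$ for all $j,\sigma$. This linear program is feasible. Every feasible law has a blind profile with mean vector $v$, so the optimum is at most $\max_av(a)$. By duality there are $\xi_j(\sigma)\in\mathbb R^K$ such that, with $\Lambda(s)=\sum_j\xi_j(s_j)$,
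$$u(s,r)-\langle\Lambda(s),r-v\rangle\le\max_av(a).\tag{3}$$
The left side is affine in $r$, so (3) holds on all of $[0,1]^K$. Maximizing over $r$ shows that it is equivalent to
$$u(s,v)+\sum_a\psi_a\big(\Lambda_a(s)-u_a(s)\big)\le\max_av(a),\tag{4}$$
where $\psi_a(y)=v(a)y_++(1-v(a))(-y)_+\ge0$. In particular, each term of the sum is at most $2B$.

We now truncate the multipliers, one coordinate $a$ at a time. Suppose $v(a)\le1/2$. Then $\Lambda_a(s)\ge u_a(s)-4B\ge-6B$ for all $s$. Since $\mathcal S$ is a product set, we can write $\Lambda_a(s)=c+\sum_jh_j(s_j)$ with $h_j\ge0$ and $c=\min_s\Lambda_a(s)\ge-6B$. Replace $\Lambda_a$ by
$$\Lambda'_a(s)=\min(c,2B)+\sum_j\min(h_j(s_j),8B).$$
Wherever the two differ, $u_a(s)\le2B\le\Lambda'_a(s)\le\Lambda_a(s)$. As $\psi_a$ is nondecreasing on $[0,\infty)$, inequality (4) still holds. Assign the constant to learner 1. All multipliers in this coordinate are then at most $10B$ in absolute value. The case $v(a)>1/2$ is the same with signs reversed.

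Finally, $\max_av(a)=r(a^*(v))-\langle e_{a^*(v)},r-v\rangle$, where $e_a$ is a unit vector. Subtract $e_{a^*(v)}$ from the multipliers of learner 1, and divide all multipliers by $11B$. ∎

**Lemma 3.** *Let $G=\sum_jG_j$. In every slot, the price drawn in step 3 satisfies $\mathrm E\langle G(v_t),r-v_t\rangle\le2MK/T$ for all $r\in[0,1]^K$.*

*Proof.* We claim that for every $r$, some quote $v$ has $\langle\tilde G(v),r-v\rangle\le MK/T$. This is clear if some $\tilde G(v)$ is zero. Otherwise, by Fact B, the final set $C$ has volume at most $(1-1/e)^{3K\log T}<T^{-K}$. Suppose the claim fails for $r$. Since $\|\tilde G\|_1\le MK$, the cube $(1-1/T)r+[0,1/T]^K$ then survives every cut. Its volume is $T^{-K}$, a contradiction.

By the minimax theorem, the value in step 3 is at most $MK/T$. Rounding contributes at most another $MK/T$. ∎

**Lemma 4.** *For every fixed sequence $(x_t,r_t)_{t\le T}$, every team $f$ and every $u\in\mathcal U$,*
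$$\mathrm E\Big(\sum_t\big[u(f(x_t),r_t)-\rho_t\big]\Big)_+\le\gamma T+62B_uMK\sqrt{LT/\gamma}.$$

*Proof.* Write $B=B_u$, and let $w_{j,t}$ be the weights at the start of slot $t$. Set $g_{j,t}=0$ in exploitation slots, and define
$$\Delta_t=\sum_j\big(g_{j,t}(u,f_j)-\langle w_{j,t},g_{j,t}\rangle\big).$$
If there are $n$ training slots, Fact C gives $\sum_t\Delta_t\le M(L/\eta+\eta n/2)$. Since $\mathrm En=\gamma T$,
$$\mathrm E\Big(\sum_t\Delta_t\Big)_+\le M\sqrt{2L\gamma T}.\tag{5}$$
Let $\mathrm E_t$ denote expectation given the first $t-1$ slots. Each decision is used for training with probability $\gamma/K$, so
$$\frac K\gamma\,\mathrm E_t\Delta_t=\mathrm E_t\Big\langle\sum_j\theta_j^u(v_t,f_j(x_t))-G(v_t),\ r_t-v_t\Big\rangle .$$
Put $Y_t=u(f(x_t),r_t)-\rho_t-11BK\Delta_t/\gamma$. Training lowers the expected reward by at most $\gamma$. Lemmas 2 and 3 therefore give
$$\mathrm E_tY_t\le\gamma+22BMK/T .$$
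Moreover, $|\Delta_t|\le2M$ and $\Delta_t=0$ outside training slots. Hence $(\mathrm EY_t^2)^{1/2}\le24BMK/\sqrt\gamma$. The martingale differences $Y_t-\mathrm E_tY_t$ are orthogonal, so
$$\mathrm E\Big(\sum_tY_t\Big)_+\le\gamma T+22BMK+24BMK\sqrt{T/\gamma}.$$
Add $11BK/\gamma$ times (5), and use $L\ge1$ and $11\sqrt2<16$. ∎

**Theorem 1.** *Run CLMC with $\gamma=\min\{1,(M^2K^2L/T)^{1/3}\}$. In every environment, and for all $B\ge1$ simultaneously,*
$$R_B(T)\le130\,B\,(M^2K^2L)^{1/3}\,T^{2/3}.$$
*If the whole vector $r_t$ is observed, a variant without training has $R_B(T)\le130\,BMK\sqrt{LT}$.*

*Proof.* Since $R_B(T)\le T$, we may assume $B\le T$ and $T\ge M^2K^2L$. Let $f$ and $u$ attain $\max_fV_B(P_f)$. Round the coefficients of $u$ down to multiples of $1/T$. The result $u'$ satisfies $u-(K+1)/T\le u'\le u$. So $u'\in\mathcal U$ and $B_{u'}\le2B$. By independence,
$$\mathrm E\Big|Tu(P_f)-\sum_tu(f(x_t),r_t)\Big|\le B\sqrt T .$$
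Lemma 4 applied to $u'$ now gives
$$R_B(T)\le B\sqrt T+K+1+\gamma T+124BMK\sqrt{LT/\gamma},$$
which implies the first bound.

With full feedback, always take $a^*(v_t)$, and update in every slot with $g_{j,t}=K^{-1}\langle\theta_j^u,r_t-v_t\rangle$ and $\eta=\sqrt{2L/T}$. The same proof applies with $\gamma=1$ and without the training cost $\gamma T$. ∎

### B. Communication and Computation of CLMC

Everyone can compute the quotes from the public history. So CLMC uses at most
$$b_T=MK\lceil3K\log T\rceil\lceil\log_2(2T+1)\rceil$$
bits per slot, regardless of $N$.

Each learner stores at most $N|\mathcal U|$ weights. The full set $\mathcal U$ is exponential in $S$, and we do not claim that the universal algorithm is computationally efficient. Lemma 4 also holds for any chosen finite set $\mathcal U$ of certificates, with $L=\max\{1,\log(N|\mathcal U|)\}$.

## V. A Matching Lower Bound

We hide a team with profile $P$ among decoys, and we place the hint $z$ of (1) in the context.

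### A. Hiding a Blind Team

Fix a finite set $\mathcal X_0\subset\mathcal X$, outside which all arms take a fixed value. Fix distinct arriving contexts $x_1,\dots,x_T\in\mathcal X_0$. For $i\le N$ and $x\in\mathcal X_0$, let $P_{i,x}=(\pi_{i,x},\mu_{i,x})$ be a blind profile whose mean vector $\bar r_x$ does not depend on $i$.

Write $f_j^i$ for the $i$th arm of learner $j$, and $f^i=(f_1^i,\dots,f_M^i)$. Consider the following experiments.

- Under $\mathbb P_0$, all values $f_j^i(x)$ are independent, and $f_j^i(x)$ follows the $j$th marginal of $\pi_{i,x}$. The reward $\rho_t$ is a fresh Bernoulli variable with mean $\bar r_{x_t}(a_t)$.
- Under $\mathbb P_i$, the vectors $f^i(x)$ are instead drawn from $\pi_{i,x}$, independently over $x$ and independently of the other arms. The reward $\rho_t$ is Bernoulli with mean $\mu_{i,x_t}(s,a_t)/\pi_{i,x_t}(s)$, where $s=f^i(x_t)$.

**Lemma 5.** *For a $b$-bit algorithm, let $\delta_i$ be the total variation distance between the laws of the public history under $\mathbb P_i$ and $\mathbb P_0$. Then $\sum_{i=1}^N\delta_i^2\le MbT/2$.*

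*Proof.* By convexity we may fix all coins. A history $h$ then consists of bits and rewards, and it determines the decisions. Let $E_j(h)$ be the event that the list of learner $j$ is consistent with every bit it sends in $h$. Then
$$\mathbb P_0(h)=c(h)\prod_j\mathbb P_0(E_j(h)),\qquad c(h)=\prod_t\bar r_{x_t}(a_t)^{\rho_t}\big(1-\bar r_{x_t}(a_t)\big)^{1-\rho_t}.$$
Fix $i$ and a history with $\mathbb P_0(h)>0$. Let $q_j$ be the law of the function $f_j^i$ under $\mathbb P_0$, and put
$$\ell_j(\varphi)=\frac{\mathbb P_0(E_j(h)\mid f_j^i=\varphi)}{\mathbb P_0(E_j(h))}.$$
This is the density, relative to $q_j$, of the posterior of $f_j^i$ given $h$ under $\mathbb P_0$.

Define a law $\nu_h$ for the team $f^i$, independent over contexts. At a context that does not arrive, use $\pi_{i,x}$. At $x_t$, use
$$\frac{\mu_{i,x_t}(\cdot,a_t)}{\bar r_{x_t}(a_t)}\ \text{ if }\rho_t=1,\qquad \frac{\pi_{i,x_t}(\cdot)-\mu_{i,x_t}(\cdot,a_t)}{1-\bar r_{x_t}(a_t)}\ \text{ if }\rho_t=0 .$$
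Under $\mathbb P_i$, the prior of $f^i$ times the likelihood of the rewards in $h$ equals $c(h)\nu_h$. The other arms are independent across learners and have the same law as under $\mathbb P_0$. Hence
$$\frac{\mathbb P_i(h)}{\mathbb P_0(h)}=\mathrm E_{\nu_h}\prod_j\ell_j(f_j^i).$$
By blindness, the $j$th marginal of $\nu_h$ is $q_j$ for every $h$. For nonnegative numbers, $\prod_j\ell_j\ge1-\sum_j(1-\ell_j)_+$. Therefore
$$1-\frac{\mathbb P_i(h)}{\mathbb P_0(h)}\le\sum_j\mathrm E_{q_j}(1-\ell_j)_+ .$$
The $j$th term is the total variation distance between the posterior and the prior of $f_j^i$. Take positive parts and average over the random history $H$ under $\mathbb P_0$. The inequalities of Pinsker and Jensen give
$$\delta_i\le\sum_j\sqrt{\mathsf I(f_j^i;H)/2},\qquad\text{so}\qquad\delta_i^2\le\frac M2\sum_j\mathsf I(f_j^i;H),$$
where $\mathsf I$ is mutual information under $\mathbb P_0$.

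Under $\mathbb P_0$ the arms are independent, so $\sum_{i,j}\mathsf I(f_j^i;H)\le\mathsf I(\text{all arms};H)$. The rewards of all decisions can be drawn in advance, independently of the arms. Given these rewards, $H$ takes at most $2^{bT}$ values. The last information is therefore at most $bT\log2\le bT$. ∎

The next lemma turns these experiments into environments.

**Lemma 6.** *Let $P=\sum_z\lambda_zP_z$ with every $P_z$ blind, and let $b\ge1$. There is a random environment with $N$ arms per learner that always contains a team $f^{i^*}$ of profile $P$ and has the following property. For every $b$-bit algorithm, the law of the public history is within total variation $\sqrt{MbT/N}$ of a law under which:*

- *the contexts carry independent indices $z_t\sim\lambda$;*
- *given the past, $x_t$ and $a_t$, the reward $\rho_t$ is Bernoulli with mean $\bar r_{P_{z_t}}(a_t)$.*

*Proof.* Let $\mathcal X_0$ consist of pairs $(z,\omega)$ with $\omega\in\{1,\dots,n\}$, and put $P_{i,(z,\omega)}=P_z=(\pi_z,\mu_z)$. Choose $i^*$ uniformly, and generate arms and rewards as under $\mathbb P_{i^*}$.

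First let contexts have $z\sim\lambda$ and $\omega$ uniform. They are independent of the arms, and they are distinct except with probability at most $T^2/n$. Condition on them and apply Lemma 5 and Cauchy–Schwarz. The distance to the corresponding mixture of the laws $\mathbb P_0$ is at most $\sqrt{MbT/(2N)}+T^2/n$.

To make the profile exactly $P$, condition on the event that, for each $z$, every $s$ in the support of $\pi_z$ occurs as some $f^{i^*}(z,\omega)$. Generate contexts by drawing $z\sim\lambda$, then $s\sim\pi_z$, and then $\omega$ uniformly subject to $f^{i^*}(z,\omega)=s$.

As $n\to\infty$, the conditioning event has probability tending to one. The distance between the two context laws is the $\lambda$-average of the distance between $\pi_z$ and the empirical law of $f^{i^*}(z,\cdot)$. It tends to zero in mean by the law of large numbers. Since $T$ is fixed, a large enough $n$ proves the lemma. ∎

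**Theorem 2.** *For every profile $P$ and every $b$-bit algorithm with $b\ge1$, there is an environment with $N$ arms per learner that contains a team of profile $P$ and in which*
$$\frac1T\,\mathrm E\sum_t\rho_t\le V(P)+\sqrt{\frac{MbT}N}.$$

*Proof.* Apply Lemma 6 to a minimizer in (1). Under the comparison law, $\mathrm E\rho_t\le\sum_z\lambda_zW(P_z)=V(P)$. The average reward lies in $[0,1]$, so the stated bound holds on average over the random environment. It therefore holds for some realization. ∎

**Corollary 1.** *Fix $M$, $K$ and the alphabets. Let $T,N\to\infty$ with $\log N=o(T)$, $b\ge b_T$ and $bT=o(N)$. Then, uniformly in $P\in\mathcal P$,*
$$\sup_{b\text{-bit algorithms}}\ \ \inf_{\substack{\text{environments with}\\ \text{a team of profile }P}}\ \frac1T\,\mathrm E\sum_t\rho_t\ \longrightarrow\ V(P).$$
*CLMC attains the limit without knowing $P$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, use Theorem 1 and Lemma 1, with $B\to\infty$ so slowly that $B(L/T)^{1/3}\to0$. ∎

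**Remark 1.** The condition $bT=o(N)$ is sharp up to a logarithm. If $bT/(N\log N)\to\infty$, the learners can broadcast the outputs of all arms on many more than $\log N$ training slots, and so approach $U$.

**Remark 2.** Theorems 1 and 2 also apply to private features, as in [4]. CLMC uses the context only through each learner's own arms. For the converse, regard the $N$ outputs of a learner's arms as its feature vector.

### B. Binary Classification

Let $\mathcal A=\{+1,-1\}$ and $r(a)=\mathbf 1\{a=y\}$ for a label $y$. A profile is then a law of $(s,y)$, and the observed reward reveals all of $r$. Call $g$ *additive* if $g(s)=\sum_jg_j(s_j)$ for real functions $g_j$.

**Corollary 2.** *In binary classification, the least error that can be guaranteed in the regime of Corollary 1 is*
$$1-V(P)=\frac12\,\min_{g\text{ additive}}\mathrm E_P\big(1-y\,g(s)\big)_+ .\tag{6}$$
*If $g$ is a minimizer, then $V_B(P)=V(P)$ for $B=2+\|g\|_\infty$.*

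*Proof.* Let $h^*$ be the minimum in (6). By linear programming duality, $h^*=\mathrm E\,\alpha(s,y)$ for some $0\le\alpha\le1$ that satisfies
$$\mathrm E[\alpha\,y\,\mathbf 1\{s_j=\sigma\}]=0\quad\text{for all }j,\sigma,$$
and $h^*$ is the largest value of $\mathrm E\alpha$ under these constraints. The measure $\alpha P$ has mass $h^*$. After normalization it is blind, with $W=1/2$. Split the remainder into point masses, each with $W=1$. This shows $V(P)\le1-h^*/2$. All the pieces are laws of labels, so the environment of Lemma 6 can be taken to be a classification problem.

For the other direction, fix an additive $g$. For any $r\in[0,1]^2$, put $\bar y=r(+1)-r(-1)$ and
$$u(s,r)=\frac{1+r(+1)+r(-1)}2-\frac{1+\bar y}4\big(1-g(s)\big)_+-\frac{1-\bar y}4\big(1+g(s)\big)_+ .$$
Given a blind $Q$, draw a sign $y$ with conditional mean $\bar y$, and let $w=\mathrm Ey$. Blindness gives $\mathrm E[(y-w)g]=0$. Therefore
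$$1-w^2=\mathrm E[(1-wy)(1-yg)]\le(1+|w|)\,\mathrm E(1-yg)_+ .$$
So $\mathrm E(1-yg)_+\ge1-|w|$, and
$$u(Q)\le\tfrac12\big(\bar r_Q(+1)+\bar r_Q(-1)+|w|\big)=W(Q).$$
Thus $u$ is a certificate. Its norm is at most $2+\|g\|_\infty$, and $u(P)=1-\frac12\mathrm E_P(1-yg)_+$. ∎

In particular, a noiseless label $y=\phi(s)$ can be learned with vanishing error in this regime exactly when some additive $g$ has $\phi(s)g(s)>0$ on the support of $\pi$. This covers Example 1.

In Example 2, let $s_1,s_2\in\{\pm1\}$ be the providers' predictions. The function $g=(s_1+s_2)/2$ has hinge loss $1/2$. The weight $\alpha=\mathbf 1\{s_1\ne s_2\}$ is dual feasible and has mean $1/2$. Hence $V=3/4$.

## VI. The Time Order of the Regret

We now compete with $U$, and we bound the complexity of the arm sets rather than their size. Fix an integer $d\ge3$ and a constant $\kappa\ge1$.

**Assumption 1.** Each list $\mathcal F_j$ is countable and has at most $\kappa m^d$ distinct restrictions to any $m\ge1$ contexts.

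By Sauer's lemma, this includes binary classes of VC dimension $d$. In this section, $\tilde O$ hides logarithmic factors and constants that depend on $M,K,S,d,\kappa$.

A centralized learner has $R^*(T)=\tilde O(\sqrt T)$ by the argument of [24]. It keeps one arm for each restriction to the first $\lceil\sqrt T\rceil$ contexts. With high probability, every arm differs from its representative on a set of measure $\tilde O(T^{-1/2})$. It then runs Exp4 on the $T^{O(1)}$ remaining policies.

**Lemma 7.** *Under Assumption 1, let $\ell\ge1$. Using $n=4^\ell$ slots with uniformly random decisions and $\tilde O(2^{\ell d})$ bits, the learners can select a team and a rule $\phi:\mathcal S\to\mathcal A$ whose expected reward is at least $\sup_fU(P_f)-\tilde O(2^{-\ell})$.*

*Proof.* For these slots, put
$$Z_t(f,\phi)=K\rho_t\mathbf 1\{a_t=\phi(f(x_t))\},\qquad \hat J=\frac1n\sum_tZ_t .$$
The mean $J(f,\phi)$ of $\hat J(f,\phi)$ satisfies $\max_\phi J(f,\phi)=U(P_f)$. There are at most $K^S(\kappa n^d)^M$ distinct vectors $(Z_t)_{t\le n}$. So Fact D gives $\mathrm E\sup|\hat J-J|=\tilde O(2^{-\ell})$. From now on, condition on the sample.

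*Nets.* Measure the distance between two arms by the fraction of the $n$ slots in which they differ. For $0\le k\le\ell$, learner $j$ chooses a maximal set $\mathcal N_{j,k}$ of arms with pairwise distances greater than $2^{-k}$. Its size is at most $\kappa n^d$. By a union bound, $m=\lceil2^{k+1}\log(\kappa n^d)\rceil$ random slots distinguish all its members with positive probability. Hence
$$|\mathcal N_{j,k}|\le\kappa m^d=\tilde O(2^{kd}).$$
The set $\mathcal N_{j,0}$ has one member. For $k\ge1$, give each arm of $\mathcal N_{j,k}$ a parent in $\mathcal N_{j,k-1}$ at distance at most $2^{1-k}$.

*Messages.* Use public coins to draw nested sets $\{1,\dots,n\}=A_0\supseteq A_1\supseteq\dots\supseteq A_\ell$. Each slot belongs to $A_k$ with probability $2^{-k}$, independently of other slots. Learner $j$ sends the outputs of its level-0 arm on $A_0$. For each arm of level $k\ge1$, it sends the index of the parent, together with the positions in $A_k$ where the arm differs from its parent and its outputs there. By induction, everyone learns the outputs of every level-$k$ arm on $A_k$.

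The number of positions sent for a level-$k$ arm is binomial with mean at most $2\cdot4^{\ell-k}$. By Chernoff and union bounds, with probability at least $1-1/n$ the total length is
$$\tilde O\Big(\sum_{k\le\ell}2^{kd}4^{\ell-k}\Big)=\tilde O(2^{\ell d}).$$
If this budget is exceeded, the learners select an arbitrary team and rule.

*Selection.* For a team $f^{(\ell)}$ from the finest nets, with ancestors $f^{(\ell-1)},\dots,f^{(0)}$, everyone can compute
$$\tilde J(f^{(\ell)},\phi)=\hat J(f^{(0)},\phi)+\sum_{k=1}^\ell\frac{2^k}n\sum_{t\in A_k}\big(Z_t(f^{(k)},\phi)-Z_t(f^{(k-1)},\phi)\big).$$
The $k$th term has mean $\hat J(f^{(k)},\phi)-\hat J(f^{(k-1)},\phi)$. It is a sum of independent variables bounded by $K/\sqrt n$. At most $M2^{1-k}n$ of them can be nonzero, so its variance is at most $2MK^2/n$.

Bernstein's inequality and a union bound over $n^{O(1)}$ choices give $\mathrm E\max|\tilde J-\hat J|=\tilde O(2^{-\ell})$. Replacing any team by its nearest members of the finest nets changes $\hat J$ by at most $KM2^{-\ell}$. A maximizer of $\tilde J$ therefore has the claimed value. ∎

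For the lower bound we need many arms with a small growth function.

**Lemma 8.** *Let $q\ge2$ be an integer and $N=q^d$. Form sets $C_1,\dots,C_N\subseteq\{1,\dots,N^4\}$ by including each point in each set independently with probability $1/q$. With probability at least $1-2N^{-4}$, every list of $\{0,\pm1\}$-valued arms whose $i$th member vanishes outside $C_i$ satisfies Assumption 1 with $\kappa=3^d+8d$.*

*Proof.* On $m\ge q$ points there are at most $N\le m^d$ restrictions. Now fix a set $A$ of $m<q$ points. At most $(2m+1)^d\le3^dm^d$ restrictions to $A$ have $d$ or fewer nonzero entries. The remaining ones number at most
$$Y_A=\#\{i:|C_i\cap A|\ge d+1\}.$$
This variable is binomial with mean at most $N(m/q)^{d+1}=m^{d+1}/q$. The bound $\Pr(Y\ge k)\le(e\,\mathrm EY/k)^k$ gives
$$\Pr(Y_A\ge8dm^d)\le\Big(\frac m{eq}\Big)^{8dm^d}\le q^{-8dm^{d-1}}\le N^{-8m}.$$
Here we used $(m/(eq))^m\le1/q$ for $1\le m\le q$. Sum over the at most $N^{4m}$ sets of each size $m\ge1$. ∎

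**Theorem 3.** *Let $d\ge3$.*

*(i) Under Assumption 1, an algorithm with $b=1+\sum_j\lceil\log_2|\mathcal S_j|\rceil$ has $R^*(T)=\tilde O(T^{1-1/d})$.*

*(ii) Let $M=K=2$, $\mathcal S_j=\{0,\pm1\}$ and $\kappa=3^d+8d$. For every $b$-bit algorithm with $b\ge1$, some classification environment satisfying Assumption 1 has*
$$R^*(T)\ge\frac{T}{28\,(bT)^{1/d}}-1 .$$

*In the setting of (ii), the minimax exponent is therefore $1-1/d$ whenever $5\le b\le T^{o(1)}$.*

*Proof.* (i) Work in stages $\ell=1,2,\dots$. Stage $\ell$ begins with the $4^\ell$ slots of Lemma 7. It continues for $\tau_\ell$ slots, where $2^{\ell d}\le\tau_\ell=\tilde O(2^{\ell d})$ is the bit budget of that lemma. Each of these slots carries one bit of the messages. It also carries the outputs of the team selected in the previous stage, whose rule makes the decision. The first stage uses an arbitrary team and rule.

Stage $\ell$ has regret at most $4^\ell+\tilde O(2^{\ell(d-1)})$, which is $\tilde O(2^{\ell(d-1)})$ because $d\ge3$. The last stage has $2^{(\ell-1)d}\le T$. Summing over stages proves (i).

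(ii) Let $q=\lceil(32bT)^{1/d}\rceil\le7(bT)^{1/d}$ and $N=q^d$. We may assume $T>4q$, since otherwise the claimed bound is nonpositive.

Draw the sets of Lemma 8, and let contexts be uniform on $\{1,\dots,N^4\}$. The arm $f_j^i$ takes independent fair signs on $C_i$ and is zero elsewhere. Choose $i^*$ uniformly. The label is $f_1^{i^*}(x)f_2^{i^*}(x)$ on $C_{i^*}$, and a fresh fair sign elsewhere. Thus one arm of learner 1 knows where one classifier of learner 2 should be followed and where it should be overruled. Averaged over the construction,
$$\mathrm E\,U(P_{f^{i^*}})=\frac12+\frac1{2q}.$$

Condition on the sets and on distinct arriving contexts. Lemma 5 applies. For $x\in C_i$, the profile $P_{i,x}$ is that of two fair signs and their product. For other $x$, it is that of zero outputs and a fair label. Both are blind, with mean vector $(1/2,1/2)$.

Let $T_i=\#\{t:x_t\in C_i\}$. Under $\mathbb P_i$, each slot with $x_t\notin C_i$ has mean reward $1/2$. The sum $\sum_{t:x_t\in C_i}(\rho_t-1/2)$ has mean zero under $\mathbb P_0$, and its range has length $T_i$. Its mean under $\mathbb P_i$ is therefore at most $T_i\delta_i$.

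Over the random sets, $\mathrm ET_i^2\le T^2/q^2+T/q\le2T^2/q^2$. By Cauchy–Schwarz and Lemma 5,
$$\mathrm E\,\frac1N\sum_iT_i\delta_i\le\frac Tq\sqrt{\frac{2bT}N}\le\frac T{4q}.$$
Repeated contexts and failure of Lemma 8 together change the average regret by at most $T(T^2+2)/N^4\le1$. Hence some environment that satisfies Assumption 1 has $R^*(T)\ge T/(2q)-T/(4q)-1$. ∎

## VII. Discussion

### A. Why Training Cannot Be Avoided

Tekin and van der Schaar [1] showed that training is needed within a particular class of algorithms. In our model the cost of training in Theorem 1 is unavoidable for all algorithms.

**Theorem 4.** *Let $M=2$, $K=3$, $\mathcal S_j=\{\pm1\}$, $b\ge1$ and $N\ge5000\,bT$. For every $b$-bit algorithm, some environment has*
$$R_1(T)\ge\frac{T^{2/3}}{80}-\frac54\sqrt T .$$

*Proof.* Let $\mathcal A=\{+1,-1,0\}$. In the profile $P^\varepsilon$, the outputs are independent fair signs. Decision $a=\pm1$ earns $\mathbf 1\{a=s_1s_2\}$. Decision $0$ earns a Bernoulli reward with mean $1/4+\varepsilon s_1$. Define
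$$u(s,r)=r(s_1s_2)+\tfrac12s_1r(0)-\tfrac12 .$$
Then $\|u\|\le1$ and $u(P^\varepsilon)=(1+\varepsilon)/2$.

To check that $u$ is a certificate, let $Q$ be blind and $w=\mathrm E_Qs_1$. Blindness gives $\mathrm E[s_1r(0)]=w\,\bar r_Q(0)\le|w|$ and $\mathrm E\,r(\pm s_2)\le W(Q)$. Replacing $s_1$ by its more likely value changes $s_1s_2$ with probability $(1-|w|)/2$. Hence $\mathrm E\,r(s_1s_2)\le W(Q)+(1-|w|)/2$, and $u(Q)\le W(Q)$.

The profile $P^0$ is blind. Let $\mathbb Q_0$ be the law of a run in the random environment of Lemma 6 for $P^0$. Put $\varepsilon=T^{-1/3}/10$. Obtain $\mathbb Q_\varepsilon$ by changing only the mean reward of decision $0$, to $1/4+\varepsilon f_1^{i^*}(x)$. The hidden team then has profile $P^\varepsilon$.

Let $n_0$ count the uses of decision $0$, and define the event
$$E=\Big\{\sum_t\rho_t\le\frac T2-\frac{n_0}4+5\sqrt T\Big\}.$$
Under the comparison law of Lemma 6, Chebyshev's inequality gives $E$ probability at least $0.99$. That law is within $0.02$ of $\mathbb Q_0$, so $\mathbb Q_0(E)\ge0.97$. There are two cases.

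*Case 1:* $\mathbb Q_0(E,\ n_0>T^{2/3})\ge0.48$. On this event the reward falls short of $Tu(P^0)$ by at least $T^{2/3}/4-5\sqrt T$.

*Case 2:* $\mathbb Q_0(E,\ n_0\le T^{2/3})\ge0.48$. Stop the run just before decision $0$ is used for the $(\lfloor T^{2/3}\rfloor+1)$th time. Each use contributes at most $8\varepsilon^2$ to the Kullback–Leibler divergence between $\mathbb Q_0$ and $\mathbb Q_\varepsilon$. The stopped runs thus have divergence at most $0.08$, and total variation distance at most $0.2$. So $\mathbb Q_\varepsilon(E)\ge1/4$. On $E$, the reward falls short of $Tu(P^\varepsilon)$ by at least $T^{2/3}/20-5\sqrt T$.

In either case the claimed bound holds on average over a random environment, and hence for one realization. ∎

### B. When Asymmetry Is Free

Suppose each output $s_j=(c_j,\alpha_j)$ consists of a bit $c_j$, which claims the context, and a recommended decision $\alpha_j$. Define
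$$u(s,r)=\sum_jc_j\,r(\alpha_j)-\Big(\sum_jc_j-1\Big)_+ .$$
For blind $Q$,
$$\mathrm E\sum_jc_jr(\alpha_j)\le W(Q)\,\mathrm E\sum_jc_j\le W(Q)+\mathrm E\Big(\sum_jc_j-1\Big)_+ .$$
So $u$ is a certificate of norm at most $M$. CLMC therefore attains the reward of every team in which exactly one member claims each context and makes the decision.

A common partition, as in [1], gives teams of this kind. Our lower bounds accordingly make no claim about the Hölder model of [1]. The loss in Example 2 arises because only another learner's private arm identifies the contexts on which a provider should be used.

## VIII. Conclusion

Learners with private arm sets can guarantee the cooperative value (1), and one market algorithm attains it for every team. Improving on it by a constant in the worst case takes communication linear in the number of arms. For arm sets of polynomial growth, the same obstruction raises the regret exponent from $1/2$ to $1-1/d$.

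Two questions remain open. For general bandit profiles on the boundary of $\mathcal P$, we prove $o(T)$ regret against $V$ but no explicit rate, since the certificates may have unbounded norm. We also do not know whether the value can be attained when learners report their demands strategically.

## Appendix: Standard Results

**Fact A** [25, Theorems 10.2, 12.1, 23.4]. A finite, lower semicontinuous convex function on a polytope is continuous and equals the supremum of its affine minorants. The supremum is attained at every point of the relative interior.

**Fact B** [26]. A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Fact C** [22, Theorem 2.2]. Run exponential weights with rate $\eta>0$ on $m$ experts, starting from uniform weights. On any $n$ gain vectors in $[-1,1]^m$, its regret is at most $(\log m)/\eta+\eta n/2$.

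**Fact D** [27, Section 3]. Suppose a countable class of $[0,K]$-valued functions has at most $m$ restrictions to any $n$ points. For an i.i.d. sample of size $n$, the expected largest absolute deviation of an empirical mean from its expectation is at most $2K\sqrt{2\log(2m)/n}$.
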